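# The optimal estimation error of reversible MCMC is a transport cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a stationary mean $\pi(f)$ can be estimated from $n$ transitions of a reversible Markov kernel $P$, when each transition may start from an adaptively chosen state. The optimal variance is $\sigma_*^2/n$, where $\sigma_*$ is the value of an $L^1$ minimum flow problem. This holds for every ergodic reversible kernel and every integrable $f$, including cases where the asymptotic variance $\sigma_{\rm as}^2$ of the ergodic average is infinite. For geometrically ergodic chains we prove nonasymptotic mean square error bounds and construct a single procedure that attains $\sigma_*$ without knowing $P$. The optimal constant can be evaluated without any information on mixing. For random walk Metropolis with step size $h$ and any target with a Lipschitz log density, it equals $2/h$ times a Wasserstein-1 distance, up to explicit errors. It can be exponentially smaller than both $\sigma_{\rm as}$ and the optimal constant for weighted ensemble methods.

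## 1. Introduction

Consider a probability measure $\pi$ on a Polish space $\mathcal X$ and an integrable function $f$. We wish to compute
$$\theta:=\pi(f)$$
by simulating a Markov kernel $P$ that preserves $\pi$. The standard Markov chain Monte Carlo (MCMC) estimator averages $f$ over a trajectory of length $n$. Łatuszyński, Miasojedow and Niemiro [12] bounded its mean square error (MSE) nonasymptotically, with the exact leading term $\sigma_{\rm as}^2(P,f)/n$. The weak point, they found, is the next step of bounding $\sigma_{\rm as}$ by computable quantities. They conjectured that no argument based on drift conditions does this reliably well [12, Section 6.1].

The underlying question is how many transitions a given accuracy requires. These transitions need not form one trajectory, since a simulator can be restarted from any stored state. We answer the question to first order for reversible kernels. The constant that replaces $\sigma_{\rm as}$ is
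$$\sigma_*(P,f):=\inf_a\int\pi(dx)\sqrt{\operatorname{Var}_x a(x,X_1)},\tag{1.1}$$
where $X_1\sim P(x,\cdot)$ and the infimum is over functions with
$$a(x,y)=-a(y,x),\qquad \mathbb E_x\,a(x,X_1)=\theta-f(x).$$

Our first result holds for all ergodic reversible kernels. It says that no algorithm improves on $\sigma_*$, in the usual sense of asymptotic efficiency, and that a simple algorithm comes arbitrarily close. That algorithm follows one trajectory and occasionally undoes its last step.

Its tuning depends on $P$. For geometrically ergodic chains we remove this dependence and bound the MSE for finite $n$. The drift and minorization constants of [12] then affect only the remainder.

We next evaluate $\sigma_*$ for chains with local moves. For random walk Metropolis with step size $h$ we prove two-sided bounds, valid at fixed $h$, which imply
$$\lim_{h\to0}h\,\sigma_*(P,f)=2\,W_1\big((f-\theta)^+\pi,\ (f-\theta)^-\pi\big).\tag{1.2}$$
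The only condition on the target is a Lipschitz log density. The distance between modes therefore matters, while the depth of the valleys between them does not. For the optimal estimator, the leading constant is pinned down with no drift condition, small set or conductance bound.

Section 2 describes the estimator and Section 3 proves the general theorem. Sections 4 and 5 treat geometrically ergodic chains and chains with local moves. Section 6 discusses scope and examples. The remaining proofs are in Sections 7 and 8.

### 1.1. Related results

If the data are a single trajectory, the ergodic average is efficient, and it remains so when the chain is known to be reversible (Greenwood and Wefelmeyer [8]). For reversible chains it obeys a central limit theorem (CLT) when $f\in L^2(\pi)$ and $\sigma_{\rm as}<\infty$ [10]. Criteria for the failure of the CLT are given in [3]. Limits on what one-step drift and minorization can prove about convergence rates are established in [13].

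The closest result is due to Webber, Aristoff and Simpson [18]. Write $\sigma^2_{\rm as}=\pi(v^2)$, where $v$ is the one-step standard deviation of the solution of the Poisson equation. For geometrically ergodic chains, reversible or not, they show that weighted ensemble methods have variance at least $\pi(v)^2$ per transition. They approach this value using bins built from the Poisson solution. Our lower bound applies to all algorithms, and the constant we attain can be exponentially smaller than theirs (Section 6.3).

Sampling from a reweighted target is the umbrella sampling of Torrie and Valleau [15]. Stratified versions are known to overcome energy barriers [5]. For Langevin diffusions, Chak, Lelièvre, Stoltz and Vaes [4] found the best reweighting explicitly in dimension one and approximated it numerically in higher dimensions. Control variates built from the current and the proposed state appear in [9]. Estimation of transition matrices under detailed balance is common in molecular simulation [16].

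The idea that optimizing a design turns an $L^2$ problem into an $L^1$ problem goes back to Elfving [6]. Its continuum form links optimal conductivities to the transport problems of Beckmann and Kantorovich [1, 2]. We use these ideas. To our knowledge, the identification of (1.1) as the efficiency bound, its attainment, and the estimates of Section 5 are new.

## 2. The filtered chain and notation

The following assumption is in force throughout.

**Assumption 2.1 (Reversibility).** The measure $Q(dx,dy):=\pi(dx)P(x,dy)$ is symmetric, $Q(A\times A^c)>0$ whenever $0<\pi(A)<1$, and $\pi|f|<\infty$.

Write $\bar f:=f-\theta$ and $\mathcal E(g):=\frac12\int(g(y)-g(x))^2\,dQ$. For functions on $\mathcal X$, $\|\cdot\|_p$ is the $L^p(\pi)$ norm. For a Borel function $b$ on $\mathcal X^2$ put
$$Pb(x):=\int P(x,dy)\,b(x,y),\qquad s_b:=\sqrt{P(b^2)-(Pb)^2},$$
with $s_b(x)=\infty$ if $P(b^2)(x)=\infty$.

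A *flow* is an antisymmetric Borel function $a$ on $\mathcal X^2$. It is *admissible* if $\pi(s_a)<\infty$ and $Pa=-\bar f$ holds $\pi$-a.e. Thus $\sigma_*$ is the infimum of $\pi(s_a)$ over admissible flows, with $\inf\emptyset=\infty$. An admissible flow satisfies
$$Q|a|\le\pi(s_a)+\pi|\bar f|.\tag{2.1}$$
The signed measure $aQ$ carries the mass $\bar f^-\pi$ onto $\bar f^+\pi$ along transitions of the chain.

An *algorithm with budget $n$* chooses states $x_0,\dots,x_{n-1}$ one after another and receives answers $Y_i\sim P(x_i,\cdot)$. Each choice, and the final estimate, is a measurable function of the earlier answers and of auxiliary randomness whose law does not depend on the kernel.

A *design* is a pair $(w,a)$ consisting of a positive function $w$ and a flow $a$, with $\pi(w)<\infty$ and $Q|a|<\infty$. Given a design, draw $X_0$ from a fixed law $\xi\ll\pi$ and iterate
$$Y_i\sim P(X_i,\cdot),\qquad X_{i+1}:=\begin{cases}Y_i&\text{with probability }\min\{1,w(Y_i)/w(X_i)\},\\ X_i&\text{otherwise.}\end{cases}$$
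We call $(X_i)$ the *filtered chain*. The estimator is
$$\hat\theta_n(w,a):=\frac{\sum_{i<n}\big(f(X_i)+a(X_i,Y_i)\big)/w(X_i)}{\sum_{i<n}1/w(X_i)}.\tag{2.2}$$
The design $(1,0)$ gives the ergodic average.

The kernel $P_w$ of the filtered chain is reversible with respect to $\pi_w:=w\pi/\pi(w)$, and its Dirichlet form is
$$\mathcal E_w(g)=\frac1{2\pi(w)}\int\min\{w(x),w(y)\}\,(g(y)-g(x))^2\,dQ.\tag{2.3}$$
Hence $P_w$ is ergodic, and so is the chain of pairs $(X_i,Y_i)$. Since $Q(a)=0$, the estimator (2.2) is consistent for every design, whether or not $a$ is admissible.

A lower bound needs alternatives to $P$. Let $\mathcal K$ be the set of bounded symmetric Borel functions $k$ on $\mathcal X^2$ with $Q(k)=0$. For $k\in\mathcal K$ and $|t|\sup|k|<1$ define
$$P_t(x,dy):=\frac{1+tk(x,y)}{1+tPk(x)}\,P(x,dy).$$
This kernel is reversible with respect to $\pi_t:=(1+tPk)\pi$, and
$$\theta_t:=\pi_t(f)=\theta+t\,\pi(\bar f\,Pk).\tag{2.4}$$
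A sequence of algorithms $\hat\theta_n$ with budgets $n$ is *regular* with limit law $\mathcal L$ if the following holds for all $k\in\mathcal K$ and $u\in\mathbb R$: under the kernel $P_{u/\sqrt n}$, the variable $\sqrt n(\hat\theta_n-\theta_{u/\sqrt n})$ converges in law to $\mathcal L$. This standard requirement [17] excludes procedures that merely guess $\theta$.

## 3. A general efficiency bound

**Theorem 3.1.** *Under Assumption 2.1 the following hold.*

*(i) If $\sigma_*$ is finite, the infimum defining it is attained. In all cases,*
$$\sigma_*(P,f)=\sup\{\pi(\bar f\,Pk):\ k\in\mathcal K,\ s_k\le1\text{ everywhere}\}.\tag{3.1}$$

*(ii) Let $k\in\mathcal K$ satisfy $s_k\le1$ and $|k|\le A$, and let $0<\eta<1/A$. Every algorithm with budget $n$ satisfies*
$$\sup_{|t|\le\eta}\mathbb E_{P_t}(\hat\theta-\theta_t)^2\ge\frac{\pi(\bar f\,Pk)^2}{n(1-A\eta)^{-4}+10\eta^{-2}}.\tag{3.2}$$
*The limit law of every regular sequence has second moment at least $\sigma_*^2$.*

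*(iii) Suppose $\sigma_*<\infty$. Let $a$ be an optimal flow and $w=s_a+\varepsilon$ a.e., with $\varepsilon>0$. Then $\hat\theta_n(w,a)$ is regular. Its limit law is centred normal, with variance at most $\sigma_*(\sigma_*+\varepsilon)$.*

**Remark 3.2.** A regular estimator whose limit law has a finite second moment thus exists if and only if $\sigma_*<\infty$. The infimum of these second moments is $\sigma_*^2$.

**Remark 3.3.** Suppose $H-PH=\bar f$ has a solution $H\in L^2(\pi)$, and put $v^2:=PH^2-(PH)^2$. The flow $a=H(y)-H(x)$ is admissible and has $s_a=v$. Therefore
$$\sigma_*\le\pi(v)\le\sqrt{\pi(v^2)}=\sigma_{\rm as}.$$
If $v$ is a positive constant, centred truncations of $k=(H(x)+H(y))/v$ in (3.1) give $\sigma_*\ge v$. So $\sigma_*=\sigma_{\rm as}$ exactly when $v$ is constant a.e. This happens for the contracting normals of [12, Section 6.3].

*Proof of Theorem 3.1.* (i) Denote the supremum in (3.1) by $\Sigma$. If $a$ is admissible and $k\in\mathcal K$, then $Q(ak)=0$ by symmetry, and so
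$$\pi(\bar f\,Pk)=\int(\bar f(x)+a(x,y))\,k(x,y)\,dQ=\int\operatorname{Cov}_x(a,k)\,\pi(dx).\tag{3.3}$$
Here the covariance is taken under $P(x,\cdot)$. The Cauchy–Schwarz inequality gives $\Sigma\le\sigma_*$.

For the converse, define on $L^1(\pi)$ the sublinear functional
$$\Phi(u):=\inf\{\pi(s_a):a\text{ a flow},\ Pa=-u\}\in[0,\infty].$$
By Lemma 7.1, it is lower semicontinuous and finite infima are attained. By the Fenchel–Moreau theorem, $\Phi(\bar f)$ is the supremum of $\pi(g\bar f)$ over those $g\in L^\infty(\pi)$ that satisfy $\pi(gu)\le\Phi(u)$ for all $u$. Lemma 7.2 gives $\pi(g\bar f)\le\Sigma$ for each such $g$. Hence $\sigma_*=\Phi(\bar f)\le\Sigma$.

(ii) Put $g:=Pk$. The likelihood of the whole run under $P_t$, relative to $P$, is
$$L_t=\prod_{i<n}\frac{1+tk(x_i,Y_i)}{1+tg(x_i)}.$$
It is smooth in $t$ and bounded away from zero and infinity. For $|t|\le\eta$, a query at any state $x$ has Fisher information
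$$\int\frac{(k(x,y)-g(x))^2}{(1+tg(x))^3(1+tk(x,y))}\,P(x,dy)\le(1-A\eta)^{-4}.$$
The scores of successive queries are martingale differences. The total information $I(t)$ is therefore at most $n(1-A\eta)^{-4}$, however the states are chosen.

For a smooth prior density $q$ vanishing at the ends of $[-\eta,\eta]$, the van Trees inequality [7] states that
$$\int\mathbb E_{P_t}(\hat\theta-\theta_t)^2q(t)\,dt\ge\frac{(\int\theta_t'\,q\,dt)^2}{\int Iq\,dt+\int (q')^2/q\,dt}.$$
Take $q(t)=\frac{15}{16\eta}(1-t^2/\eta^2)^2$, for which $\int(q')^2/q=10\eta^{-2}$. With (2.4), this proves (3.2), even with the supremum replaced by the average over $q$.

Now let $\hat\theta_n$ be regular and take $\eta=c/\sqrt n$. Apply the averaged bound to the projection of $\hat\theta_n$ onto the interval $\{\theta_t:|t|\le\eta\}$. Its squared error, multiplied by $n$, is at most
$$\min\{n(\hat\theta_n-\theta_t)^2,\ 4c^2\pi(\bar fg)^2\}.$$
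Substitute $t=u/\sqrt n$. Regularity and bounded convergence give
$$\int z^2\,\mathcal L(dz)\ge\frac{\pi(\bar fg)^2}{1+10c^{-2}}.$$
Let $c\to\infty$ and use (3.1).

(iii) Put
$$D_i:=\frac{\bar f(X_i)+a(X_i,Y_i)}{w(X_i)},\qquad U_n:=\frac1n\sum_{i<n}\frac1{w(X_i)},\qquad\text{so that}\quad\hat\theta_n-\theta=\frac{\sum_{i<n}D_i}{nU_n}.\tag{3.4}$$
Because $a$ is admissible, the $D_i$ are martingale differences. Their conditional variances are $(s_a/w)^2(X_i)$. The ergodic theorem gives $U_n\to1/\pi(w)$, the convergence of the averaged conditional variances, and the conditional Lindeberg condition. By the martingale CLT, $\sqrt n(\hat\theta_n-\theta)$ is asymptotically centred normal under $P$, with variance
$$\pi(w)\,\pi(s_a^2/w)\le(\sigma_*+\varepsilon)\sigma_*.$$

To prove regularity, fix $k\in\mathcal K$ and put $g=Pk$ and $t=u/\sqrt n$. Taylor expansion and the ergodic theorem give, under $P$,
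$$\log L_t=\frac u{\sqrt n}\sum_{i<n}\big(k(X_i,Y_i)-g(X_i)\big)-\frac{u^2}2\pi_w(s_k^2)+o(1)\quad\text{a.s.}$$
By the bivariate martingale CLT, $\sqrt n(\hat\theta_n-\theta)$ and $\log L_t$ are jointly asymptotically normal. By (3.3), the limiting covariance is
$$u\,\pi(w)\int\frac{\operatorname{Cov}_x(a,k)}{w(x)}\,\pi_w(dx)=u\,\pi(\bar fg)=\sqrt n(\theta_t-\theta).$$
Le Cam's third lemma [17, Example 6.7] says that under $P_t$ the normal limit is shifted by this covariance and keeps its variance. This is regularity. ∎

## 4. Geometrically ergodic chains

We now bound the MSE for finite $n$ and let the data choose the design. The proofs are given in Sections 7 and 8.

**Assumption 4.1 (Spectral gap and warm start).** There are $\gamma>0$ and $M<\infty$ such that $\mathcal E(g)\ge\gamma\operatorname{Var}_\pi g$ for all $g\in L^2(\pi)$, and $d\xi/d\pi\le M$. Moreover, $\|\bar f\|_4<\infty$.

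A design has *size at most $B$* if $1\le w\le B$ and $|a|\le B$. Given $m$ such designs $(w_j,a_j)$ and a budget $n\ge(4m)^5$, the *selection procedure* is as follows, with $\ell:=\lfloor n^{2/5}\rfloor$.

1. For each $j$, compute $2\ell$ independent copies $T_{j,1},T'_{j,1},\dots,T_{j,\ell},T'_{j,\ell}$ of $\hat\theta_\ell(w_j,a_j)$.
2. Choose the index $j$ that minimizes $\hat\sigma_j^2:=\frac12\sum_{i\le\ell}(T_{j,i}-T'_{j,i})^2$.
3. Spend the remaining $n-2m\ell^2$ transitions on a fresh run of (2.2) with that design. Call the result $\tilde\theta_n$.

Let $\mathcal N_\eta$ be the set of reversible kernels $P'$, with stationary laws $\pi'$, such that $(1-\eta)Q\le\pi'\otimes P'\le(1+\eta)Q$.

**Theorem 4.2.** *Let Assumption 4.1 hold, and put $\Lambda:=\max\{2,B,M,1/\gamma,\|\bar f\|_4\}$. There is an absolute constant $c$ such that the following hold.*

*(i) For each design of size at most $B$ there is a number $\sigma(w,a)\ge0$ such that, for all $n$,*
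$$\big|\,n\,\mathbb E(\hat\theta_n(w,a)-\theta)^2-\sigma^2(w,a)\big|\le c\Lambda^cn^{-1/2}.$$
*It satisfies*
$$\sigma(w,a)\le\sqrt{\pi(w)}\,\Big(\sqrt{\pi(s_a^2/w)}+\sqrt{2/\gamma}\,\|\bar f+Pa\|_2\Big).\tag{4.1}$$

*(ii) The selection procedure satisfies*
$$n\,\mathbb E(\tilde\theta_n-\theta)^2\le\min_{j\le m}\sigma^2(w_j,a_j)+c\Lambda^c\,m\,n^{-1/5}.$$

*(iii) There are finite lists of designs, depending only on $n$ and $\mathcal X$, such that for all $P,\xi,f$ satisfying Assumption 4.1,*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P'\in\mathcal N_\eta}n\,\mathbb E_{P'}\big(\tilde\theta_n-\pi'(f)\big)^2=\sigma_*^2(P,f).$$
*For any other sequence of algorithms, even one tailored to $P$, the left side is at least $\sigma_*^2(P,f)$. This remains true with $\liminf$ in place of $\limsup$.*

The procedure in (iii) uses neither $\gamma$ nor $M$. Under the conditions of [12], both can be bounded explicitly. The bound on $\gamma$ below is due to Taghvaei and Mehta [14].

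**Proposition 4.3.** *Suppose that $P(x,\cdot)\ge\beta\nu$ for $x\in J$, where $\beta>0$ and $\nu$ is a probability measure. Suppose also that some finite $V\ge1$ satisfies $PV\le\lambda V$ off $J$ and $PV\le K$ on $J$, with $0\le\lambda<1$. If $|f|\le V^{1/4}$ and $\xi=\nu$, then Assumption 4.1 holds with*
$$\gamma=\frac{1-\lambda}{1+2K/\beta},\qquad M=\frac{K-\lambda}{\beta(1-\lambda)},\qquad\|\bar f\|_4\le2\Big(\frac{K-\lambda}{1-\lambda}\Big)^{1/4}.$$

## 5. Chains with local moves

No spectral gap or drift condition is assumed in this section. Given a metric on $\mathcal X$, put
$$W:=\sup\{\pi(\bar f\phi):\ \phi\text{ bounded and 1-Lipschitz}\}.$$
By Kantorovich–Rubinstein duality, $W$ is the least cost of transporting $\bar f^-\pi$ onto $\bar f^+\pi$.

**Assumption 5.1 (Random walk Metropolis).** The target has density $e^{-U}$ on $\mathbb R^d$, where $U$ is $L$-Lipschitz. The kernel $P$ is the Metropolis kernel with increments uniform on the centred ball of radius $\delta\le1/L$.

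Let $h:=\delta/\sqrt{d+2}$ be the standard deviation of one coordinate of the increment.

**Theorem 5.2.** *Let Assumption 5.1 hold and let $f\in L^2(\pi)$. For every $\varepsilon\in[L\delta,1]$,*
$$\frac{2e^{-\varepsilon}W}h-E\le\sigma_*(P,f)\le\frac{2e^{\varepsilon}W}h+E,\qquad E:=\frac{26\,(d+2)^{3/2}}{\varepsilon}\,\|\bar f\|_2.$$
*In particular, $\sigma_*<\infty$ if and only if $W<\infty$.*

**Remark 5.3.** Taking $\varepsilon=\sqrt{L\delta}$ and letting $\delta\to0$ gives (1.2). For a bound at a fixed step size, suppose $R^2:=\mathbb E_\pi|X-\mathbb EX|^2$ is finite. Then $W\le R\|\bar f\|_2$, and integration by parts gives $d=\mathbb E_\pi[(X-\mathbb EX)\cdot\nabla U]\le LR$. With $\delta=1/L$ we obtain
$$\sigma_*(P,f)\le84\sqrt{d+2}\;LR\,\|\bar f\|_2,\tag{5.1}$$
whatever the number and depth of the modes.

On a countable space, call $\{x,y\}$ an edge if $x\ne y$ and $P(x,y)>0$. Define $W$ using the graph distance.

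**Proposition 5.4.** *If $P$ is irreducible on a countable space and $P(x,y)\ge p$ along every edge, then*
$$2W-\pi|\bar f|\le\sigma_*(P,f)\le\frac{2W}{\sqrt p}.$$

On a finite space the remainder, too, can be made independent of mixing.

**Theorem 5.5.** *In the setting of Proposition 5.4, suppose that $\mathcal X$ has $S$ points and $|f|\le1$. There is an algorithm with budget $n$, depending only on $\mathcal X$, $f$ and $n$, such that*
$$n\,\mathbb E(\hat\theta-\theta)^2\le\sigma_*^2(P,f)+c\,(S/p)^c\,n^{-1/6},$$
*where $c$ is an absolute constant.*

The spectral gap and $\min_x\pi(x)$ may be exponentially small in $S$ here. Neither appears in the bound.

## 6. Applicability and examples

The results have three limitations.

- The lower bound concerns algorithms that learn about $P$ only through its transitions. Methods that also evaluate the target density or its gradient are outside its scope.
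- On infinite spaces without a spectral gap, we prove attainment only for a design that depends on $P$.
- The procedure in Theorem 4.2(iii) is not computationally optimized. In high dimension, the budget at which the leading term takes over may be exponentially large.

The examples below concern the leading term.

### 6.1. A Cauchy location model

Take two standard Cauchy observations $\pm y$ with an unknown location and a flat prior. The posterior is
$$\pi(x)\propto\frac1{(1+(x-y)^2)(1+(x+y)^2)}.$$
It has mean zero and variance $1+y^2$, and it is bimodal for $y>1$. Assumption 5.1 holds with $L=2$. Let $f(x)=x$.

The spectral theorem gives the standard inequality
$$\sigma^2_{\rm as}+\operatorname{Var}_\pi f\ge2\pi(\bar fg)^2/\mathcal E(g).\tag{6.1}$$
For $g=\min\{(x-r)^+,r\}$ and large $r$, the quantity $\pi(\bar fg)$ is of order $r^{-1}$, while $\mathcal E(g)=O(r^{-3})$. Thus $\sigma_{\rm as}=\infty$ at every step size.

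For independent $X,X'\sim\pi$ we have $\pi(\bar f\phi)=\frac12\mathbb E(X-X')(\phi(X)-\phi(X'))$. It follows that $W=\operatorname{Var}_\pi X$. Hence $\sigma_*$ is finite, and $h\sigma_*\to2(1+y^2)$.

The identity $W=\operatorname{Var}_\pi X$ holds for every one-dimensional target with finite variance. Under Assumption 5.1, the optimal small-step cost of estimating the mean therefore depends on the target only through its variance.

### 6.2. Binary Gibbs samplers

Let $P$ be the random scan Gibbs sampler on $\{-1,1\}^d$. Suppose that flipping one coordinate changes $\log\pi$ by at most $b$. Proposition 5.4 applies with $1/p=d(1+e^b)$ and $W\le d\,\pi|\bar f|/2$. Hence
$$\sigma_*^2(P,f)\le(1+e^b)\,d^3\operatorname{Var}_\pi f\qquad\text{for every }f.$$
This covers the Curie–Weiss model and spin glasses with bounded degrees and couplings, at any fixed temperature. For comparison, take the Curie–Weiss model below its critical temperature, with $d$ odd, and let $f$ be the sign of the magnetization. Then $\mathcal E(f)$ is exponentially small in $d$, so $\sigma^2_{\rm as}$ is exponentially large by (6.1).

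### 6.3. Two routes

Join vertices $u$ and $u'$ by two paths, forming a cycle. The long path has $N=2^b$ edges, and $\pi$ is constant on it. The short path has $2b$ edges, and $\pi$ halves at each step towards its midpoint. Let $P$ be the Metropolis kernel that proposes each neighbour with probability $1/2$. Take $f=(\mathbb I_u-\mathbb I_{u'})/\pi(u)$.

Here $W\le2b$ and $p=1/4$, so $\sigma_*\le8b$.

The Poisson solution $H$ is the potential of a unit electric current from $u$ to $u'$, with conductances $Q(x,y)$. The long path has resistance $2N/\pi(u)$. One middle edge of the short path already has that resistance, so at least half of the current takes the long path. Thus $v\ge1/\pi(u)$ at each of its $N-1$ interior vertices, and
$$\sigma_*\le8\log_2N,\qquad\sigma_{\rm as}\ge\pi(v)\ge N-1.$$
By [18], every weighted ensemble method has variance at least $(N-1)^2$ per transition. By Theorem 5.5, our constant is reached within a budget polynomial in $N$.

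## 7. Preliminary lemmas

The first two lemmas complete the proof of Theorem 3.1(i).

**Lemma 7.1.** *Let $a_j$ be flows such that $Pa_j\to-u$ in $L^1(\pi)$ and $\pi(s_{a_j})\to C<\infty$. Then there is a flow $a$ with $Pa=-u$ and $\pi(s_a)\le C$.*

*Proof.* The functions $N_j:=(Pa_j^2)^{1/2}\le s_{a_j}+|Pa_j|$ are bounded in $L^1(\pi)$. By Komlós's theorem [11], we may pass to a subsequence whose Cesàro means converge a.e. to a finite limit. Then
$$N:=1+\sup_m\frac1m\sum_{j\le m}N_j<\infty\quad\text{a.e.}$$
The Cesàro means $\bar a_m$ of the flows satisfy $P\bar a_m^2\le N^2$. They are therefore bounded in the Hilbert space $L^2(N(x)^{-2}Q(dx,dy))$.

By weak compactness and Mazur's lemma, there are convex combinations $b_j$ of $\{\bar a_m:m\ge j\}$ that converge in this space. Along a subsequence they converge $Q$-a.e., and also in $L^2(P(x,\cdot))$ for $\pi$-a.e. $x$. Let $a$ be their pointwise limit where it exists and is finite, and zero elsewhere. Then $a$ is a flow, and $Pb_j\to Pa$ and $s_{b_j}\to s_a$ a.e.

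By convexity, $Pb_j\to-u$ in $L^1(\pi)$ and $\limsup_j\pi(s_{b_j})\le C$. Fatou's lemma finishes the proof. ∎

**Lemma 7.2.** *Let $g\in L^2(\pi)$ with $\pi|\bar fg|<\infty$. Suppose that $-\pi(g\,Pa)\le\pi(s_a)$ for every flow $a\in L^2(Q)$. Then $\pi(\bar fg)\le\Sigma$, where $\Sigma$ is the supremum in (3.1).*

*Proof.* The map $b\mapsto\pi(s_b)$ is a seminorm on $L^2(Q)$, bounded by the norm. By the Hahn–Banach and Riesz theorems, there is $\psi\in L^2(Q)$ such that
$$Q(\psi a)=-\pi(g\,Pa)\ \text{ for flows }a\in L^2(Q),\qquad|Q(\psi b)|\le\pi(s_b)\ \text{ for all }b\in L^2(Q).$$
Taking $b$ to depend on $x$ alone gives $P\psi=0$. Taking $b=\mathbb I_A(x)\psi$ gives $\int_As_\psi^2\,d\pi\le\int_As_\psi\,d\pi$ for all $A$. Hence $s_\psi\le1$ a.e.

The function $k(x,y):=g(x)+\psi(x,y)$ is orthogonal to all flows in $L^2(Q)$, so it has a symmetric version. It satisfies $Pk=g$ and $s_k\le1$ a.e.

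Let $k_r$ be $k$ clipped to $[-r,r]$. Clipping preserves symmetry and does not increase variances. Since $P|k|\le|g|+1$, dominated convergence gives $\pi(\bar f\,Pk_r)\to\pi(\bar fg)$.

It remains to remove the null set $A:=\{s_{k_r}>1\}$. The set $A':=\{x:\sum_{j\ge0}P^j(x,A)>0\}$ is $\pi$-null, and its complement is absorbing. Redefine $k_r$ as zero whenever either argument lies in $A'$. Now $s_{k_r}\le1$ everywhere. Subtracting $Q(k_r)$ puts $k_r$ in $\mathcal K$ and changes neither $s_{k_r}$ nor $\pi(\bar f\,Pk_r)$. ∎

In the next lemma and in the proof of Theorem 4.2, $O(\cdot)$ hides factors $c\Lambda^c$ with $c$ absolute. For random variables, $\|\cdot\|_p$ is the usual moment norm.

**Lemma 7.3.** *Let Assumption 4.1 hold, and let $(w,a)$ have size at most $B$. There is $\sigma=\sigma(w,a)=O(1)$ satisfying (4.1) such that $Z_n:=\sqrt n(\hat\theta_n(w,a)-\theta)$ obeys*
$$\|Z_n\|_4=O(1),\qquad\mathbb EZ_n^2=\sigma^2+O(n^{-1/2}),\qquad\operatorname{Var}Z_n=\sigma^2+O(n^{-1/2}).$$

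*Proof.* By (2.3), $\mathcal E_w\ge\mathcal E/\pi(w)$. Also $\operatorname{Var}_{\pi_w}\le B\operatorname{Var}_\pi/\pi(w)$. So $P_w$ has spectral gap at least $\gamma/B$.

Let $T:=(I+P_w)/2$. The operator $T^j-\pi_w$ has norm at most $(1-\gamma/(2B))^j$ on $L^2(\pi_w)$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, $(I-P_w)^{-1}=\frac12\sum_jT^j$ has norm $O(1)$ on the centred functions in $L^2(\pi_w)$ and in $L^4(\pi_w)$. Since $d\xi/d\pi_w\le MB$, expectations of nonnegative variables under $\xi$ are at most $MB$ times their stationary values.

Use the notation (3.4). The function $r:=(\bar f+Pa)/w$ is centred under $\pi_w$. Put $G:=(I-P_w)^{-1}r$. Then
$$\sum_{i<n}D_i=\sum_{i<n}\Delta_i+G(X_0)-G(X_n),\qquad\Delta_i:=[D_i-r(X_i)]+[G(X_{i+1})-P_wG(X_i)].$$
The $\Delta_i$ are martingale differences with $\|\Delta_i\|_4=O(1)$. Burkholder's inequality gives $\|\sum_{i<n}D_i\|_4=O(\sqrt n)$. The same argument applied to $1/w-1/\pi(w)$ gives $\|U_n-1/\pi(w)\|_4=O(n^{-1/2})$. As $U_n\ge1/B$, we conclude that $\|Z_n\|_4=O(1)$ and
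$$\Big\|Z_n-\frac{\pi(w)}{\sqrt n}\sum_{i<n}\Delta_i\Big\|_2=O(n^{-1/2}).\tag{7.1}$$

Let $\tau(x):=\mathbb E_x\Delta_0^2$, whose $L^2(\pi_w)$ norm is $O(1)$. Solving the Poisson equation for $\tau-\pi_w(\tau)$ and telescoping gives
$$\mathbb E\Big(\sum_{i<n}\Delta_i\Big)^2=\sum_{i<n}\xi P_w^i\tau=n\pi_w(\tau)+O(1).$$
Together with (7.1), this proves both expansions with $\sigma^2:=\pi(w)^2\pi_w(\tau)$.

Finally we prove (4.1). In stationarity, the first bracket in $\Delta_0$ has second moment $\pi(s_a^2/w)/\pi(w)$. The second has second moment at most $2\mathcal E_w(G)$. Moreover,
$$\mathcal E_w(G)=\pi_w(rG)=\frac{\pi((\bar f+Pa)G)}{\pi(w)}\le\frac{\|\bar f+Pa\|_2}{\pi(w)}\sqrt{\frac{\pi(w)\,\mathcal E_w(G)}\gamma}.$$
Thus $\mathcal E_w(G)\le\|\bar f+Pa\|_2^2/(\gamma\pi(w))$. The triangle inequality gives (4.1). ∎

## 8. Proofs for Sections 4 and 5

*Proof of Theorem 4.2.* (i) This is contained in Lemma 7.3.

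(ii) Write $\sigma_j=\sigma(w_j,a_j)$. The statistic $\hat\sigma_j^2$ is the average of $\ell$ independent variables $\frac\ell2(T_{j,i}-T'_{j,i})^2$. By Lemma 7.3, each has mean $\sigma_j^2+O(\ell^{-1/2})$ and variance $O(1)$. Hence the selected index $\hat\jmath$ satisfies
$$\mathbb E\sigma_{\hat\jmath}^2\le\min_j\sigma_j^2+2\,\mathbb E\max_j|\hat\sigma_j^2-\sigma_j^2|\le\min_j\sigma_j^2+O(mn^{-1/5}).$$
The final run has length $n'\ge n/2$, with $n/n'\le1+4mn^{-1/5}$. Apply (i) to it conditionally on $\hat\jmath$.

(iii) The lower bound follows from (3.1) and (3.2), because $P_t\in\mathcal N_\eta$ whenever $|t|\sup|k|\le\eta$. Indeed, let $n\to\infty$ in (3.2), shrink the range of $t$, and then optimize over $k$.

For the upper bound, fix a countable algebra that generates the Borel sets. Consider the designs in which

- $w\ge1$ is a simple function over this algebra, with rational values;
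- $a(x,y)=b(x,y)-b(y,x)$, where $b$ is a rational linear combination of indicators of rectangles with sides in the algebra.

Enumerate them, beginning with $(1,0)$. At budget $n$, use those among the first $\lfloor\log n\rfloor$ that have size at most $\log n$. For the finitely many $n$ at which the procedure is undefined, use the ergodic average.

We first show that square integrable flows suffice in (1.1). For centred $u\in L^2(\pi)$, let $\Phi_2(u)$ be the infimum of $\pi(s_a)$ over flows $a\in L^2(Q)$ with $Pa=-u$. The flow $G(y)-G(x)$ with $G=(I-P)^{-1}u$ shows that $\Phi_2(u)\le\|u\|_2/\gamma$. So $\Phi_2$ is a continuous seminorm. By the Hahn–Banach theorem, some $g\in L^2(\pi)$ satisfies $\pi(g\bar f)=\Phi_2(\bar f)$ and $\pi(gu)\le\Phi_2(u)$ for all centred $u$. Lemma 7.2 and (3.1) give $\Phi_2(\bar f)\le\sigma_*$.

Fix $\varepsilon>0$. Choose an admissible $a\in L^2(Q)$ with $\pi(s_a)\le\sigma_*+\varepsilon$, and put $w:=1+s_a/\varepsilon$. The right side of (4.1) is then at most $\sigma_*+2\varepsilon$. That expression is continuous in $(w,a)\in L^1(\pi)\times L^2(Q)$ on the set where $w\ge1$. By density, it is at most $\sigma_*+3\varepsilon$ for some enumerated design. This design belongs to the list for all large $n$.

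For $P'\in\mathcal N_\eta$, the densities of $\pi'$ and $P'(x,\cdot)$ with respect to $\pi$ and $P(x,\cdot)$ tend to one uniformly as $\eta\to0$, off null sets. The gap of $P'$ is at least $\gamma(1-\eta)/(1+\eta)$. For small $\eta$, the right side of (4.1) for our fixed design is therefore at most $\sigma_*+4\varepsilon$ throughout $\mathcal N_\eta$. On this neighbourhood $\Lambda\le\log n$ for large $n$, so the remainder in (ii) vanishes uniformly. Let $\varepsilon\to0$. ∎

*Proof of Proposition 4.3.* By [12, Proposition 4.5(ii)],
$$1\le\pi(V)\le\pi(J)\,\frac{K-\lambda}{1-\lambda}.$$
This bounds $\|\bar f\|_4$. Since $\pi=\pi P\ge\beta\pi(J)\nu$, it also gives $M$.

For the gap, take $g\in L^2(\pi)$ with $\nu(g)=0$. Integrate the inequality
$$2g(x)g(y)\le g(x)^2\frac{V(y)}{V(x)}+g(y)^2\frac{V(x)}{V(y)}$$
against $Q$, and use $PV/V\le\lambda+K\mathbb I_J$. This yields $(1-\lambda)\pi(g^2)\le\mathcal E(g)+K\pi(g^2\mathbb I_J)$. The minorization gives $\beta\pi(g^2\mathbb I_J)\le2\mathcal E(g)$, and the claim follows. ∎

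In the remaining proofs we use (3.1) without centring $k$, since adding a constant to $k$ has no effect on it. For bounded symmetric $k$ with $s_k\le1$, put $g:=Pk$ and $\psi(x,y):=k(x,y)-g(x)$. Then
$$g(y)-g(x)=\psi(x,y)-\psi(y,x),\qquad P\psi^2\le1.\tag{8.1}$$
The stationary law does not appear in (8.1). This is why energy barriers play no part in the bounds.

*Proof of Theorem 5.2.* Let $Z$ be the proposal increment and $q$ its density.

*Upper bound.* Let $g$ be as in (8.1). We show that $g$ is close to a Lipschitz function. Call a random vector $X$ *flat* if its density $\mu$ satisfies $\mu(y)\le e^\varepsilon\mu(x)$ whenever $|x-y|\le\delta$. A vector with law $\pi$ is flat, and translates of flat vectors are flat. The random vectors introduced below are independent.

Every proposal is accepted with probability at least $e^{-\varepsilon}$. Hence $\mathbb E\psi(x,x+Z)^2\le e^\varepsilon$ for all $x$. If $X$ is flat, the symmetry of $q$ also gives
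$$\mathbb E\psi(X+Z,X)^2=\iint\mu(y+z)\,q(z)\,\psi(y,y+z)^2\,dz\,dy\le e^{2\varepsilon}.$$
By (8.1), every flat $X$ satisfies
$$\|g(X+Z)-g(X)\|_2\le2e^\varepsilon.\tag{8.2}$$

Let $S$ have density proportional to $e^{-\varepsilon|s|/\delta}$. It is flat, and $\mathbb E|S|=d\delta/\varepsilon$. Let $Z^*$ have density
$$q^*(z):=q(z)\,\frac{\delta^2-|z|^2}{2h^2}.$$
This is a Lipschitz probability density with $\nabla q^*=-zq/h^2$ a.e. The bounded function $\phi(x):=\mathbb Eg(x+S+Z^*)$ therefore has gradient
$$\nabla\phi(x)=h^{-2}\,\mathbb E\big[\big(g(x+S+Z)-g(x+S)\big)Z\big].$$
The component of $Z$ along any unit vector has variance $h^2$. So (8.2) and the Cauchy–Schwarz inequality give $|\nabla\phi|\le2e^\varepsilon/h$, and
$$\pi(\bar f\phi)\le2e^\varepsilon W/h.\tag{8.3}$$

Next we bound $g-\phi$. Let $|u|\le h$. The balls of radius $\delta$ around $0$ and $u$ share a fraction $\mathbb P(|Z_1|>|u|/2)$ of their volume. Since $\mathbb EZ_1^4\le3h^4$, the Paley–Zygmund inequality shows that this fraction is at least $3/16$.

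Let $Z'$ be uniform on the intersection. Both $Z'$ and $Z'-u$ have densities at most $\frac{16}3q$. Compare $g(X)$ and $g(X+u)$ with $g(X+Z')$, applying (8.2) to $X$ and to $X+u$. For flat $X$ this gives
$$\|g(X+u)-g(X)\|_2\le4e^\varepsilon\sqrt{16/3}\le26.$$
A general shift $u$ splits into $\lceil|u|/h\rceil$ such shifts, so the bound becomes $26(1+|u|/h)$. Take $X\sim\pi$ and average over $u=S+Z^*$. Minkowski's inequality gives
$$\|g-\phi\|_2\le26\big(1+(d/\varepsilon+1)\sqrt{d+2}\big)\le26(d+2)^{3/2}/\varepsilon.$$
With (8.3), this shows $\pi(\bar fg)\le2e^\varepsilon W/h+E$. Now apply (3.1).

*Lower bound.* Let $\phi$ be any bounded 1-Lipschitz function. Let $\phi_s$ be its convolution with $\mathrm N(0,s^2I)$, where $s:=\delta^2/(2\varepsilon h)$. Then
$$|\nabla\phi_s|\le1,\qquad\|\nabla^2\phi_s\|_{\rm op}\le1/s,\qquad|\phi_s-\phi|\le s\sqrt d.$$
For $k(x,y):=\phi_s(x)+\phi_s(y)$, Taylor's formula gives
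$$s_k(x)\le\|\phi_s(x+Z)-\phi_s(x)\|_2\le h+\frac{\delta^2}{2s}\le e^\varepsilon h.$$
Also $|Pk-2\phi|\le2s\sqrt d+\delta\le2h(d+2)^{3/2}/\varepsilon$. Insert $k/(e^\varepsilon h)$ into (3.1) and take the supremum over $\phi$. ∎

*Proof of Proposition 5.4.* In (8.1) we have $|\psi|\le p^{-1/2}$ on edges. So $g$ is $2p^{-1/2}$-Lipschitz, which gives the upper bound. If $\phi$ is bounded and 1-Lipschitz, then $k=\phi(x)+\phi(y)$ satisfies $s_k\le1$ and $|Pk-2\phi|\le1$. This gives the lower bound. ∎

*Proof of Theorem 5.5.* Put $\ell:=\lceil n^{5/6}\rceil$ and $n':=n-2S\ell$. The algorithm is a one-step correction of a pilot estimate.

1. Query every state $\ell$ times, obtaining an empirical kernel $\tilde P$. Choose a spanning tree of pairs observed in both directions. Let $\hat\pi$ be the probability vector in detailed balance with $\tilde P$ along this tree.
2. For $x\neq y$ put $\hat P(x,y):=\min\{\tilde P(x,y),\hat\pi(y)\tilde P(y,x)/\hat\pi(x)\}$, and place the remaining mass on the diagonal. This kernel is reversible with respect to $\hat\pi$. Write $\hat s_b$ for $s_b$ computed under $\hat P$.
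3. Find an optimal flow $\hat a$ for $(\hat P,f)$, vanishing off the edges of $\hat P$. This is a convex program. Put $\hat\sigma:=\hat\pi(\hat s_{\hat a})$.
4. Query each $x$ a further $n_x:=\ell+\lfloor n'\hat\pi(x)\hat s_{\hat a}(x)/\hat\sigma\rfloor$ times, with $0/0:=0$. Let $A_x$ be the average of $\hat a(x,Y)$ over the answers $Y$.
5. Return $\sum_x\hat\pi(x)(f(x)+A_x)$, clipped to $[-1,1]$.

If $n'\le0$ or no spanning tree exists, return $0$.

In this proof $O(\cdot)$ hides factors $c(S/p)^c$. We may assume that $n$ exceeds a sufficiently large factor of this form, since otherwise the claim follows from $|\hat\theta-\theta|\le2$.

Let $\varepsilon:=n^{-1/3}$. By Hoeffding's inequality, $\max|\tilde P-P|\le\varepsilon$ except with probability at most $2S^2\exp(-2n^{1/6})$. The exceptional event contributes $O(n^{-1/6})$ to $n\,\mathbb E(\hat\theta-\theta)^2$. We condition on a pilot outside it.

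The observed edges are then the true ones. Multiplying ratios along the tree gives $\hat\pi/\pi=1+O(\varepsilon)$. Hence $\hat P=P+O(\varepsilon)$, and $\hat P\ge p/2$ on edges.

Let $a$ be an optimal flow for $(P,f)$ that vanishes off the edges. Proposition 5.4 gives $\sigma_*,\hat\sigma=O(1)$. By (2.1), both $b=a$ and $b=\hat a$ satisfy $\pi(x)|b(x,y)|=O(1)$. For these two flows, the functions
$$\pi^2s_b^2,\qquad\hat\pi^2s_b^2,\qquad\hat\pi^2\hat s_b^2$$
therefore differ pointwise by $O(\varepsilon)$.

The function $u:=f+\hat Pa$ satisfies $\hat\pi|u-\theta|=\hat\pi|(\hat P-P)a|=O(\varepsilon)$. By Proposition 5.4, $\sigma_*(\hat P,u)=O(\varepsilon)$. Adding $a$ to an optimal flow for $(\hat P,u)$ gives an admissible flow for $(\hat P,f)$. Hence
$$\hat\sigma\le\hat\pi(\hat s_a)+O(\varepsilon)\le\sigma_*+O(\sqrt\varepsilon).$$

We have $\pi(P\hat a)=0$, and $f+\hat P\hat a$ is constant. The conditional bias before clipping is therefore
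$$(\hat\pi-\pi)(f+P\hat a)=(\hat\pi-\pi)\big((P-\hat P)\hat a\big)=O(\varepsilon^2).$$
The conditional variance is
$$\sum_x\frac{\hat\pi(x)^2s_{\hat a}(x)^2}{n_x}\le\frac{\hat\sigma^2}{n'}+O(\varepsilon/\ell).$$
Clipping can only reduce the error. Each of $\sqrt\varepsilon$, $n\varepsilon^4$, $n\varepsilon/\ell$ and $n/n'-1$ is $O(n^{-1/6})$, which proves the theorem. ∎
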